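# REGULARITY OF FACTORABLE REPRESENTATIONS: FROM CONTINUOUSLY DIFFERENTIABLE TO LOCALLY ANALYTIC FACTORS

Claude

*Autonomous unpublished manuscript*

If an analytic function is factorable by means of continuously differentiable functions of a single variable, then near every point of a dense open set the same formula represents it with analytic ones. This also holds for implicit representations by nonsingular systems of equations. As a consequence, the gamma distribution function has no continuously differentiable factorization of either kind, and the convex envelope of $x_2x_1e^{x_1}$ on $[-1,3]\times[1,2]$ has no explicit one.

## 1. Introduction

The global solution method of McCormick [12] applies to functions built from sums, products and arbitrary functions of a single variable. Its reach depends on which functions can be written in this way. In [12] it is asserted, without proof, that the gamma distribution function cannot. If the functions of a single variable need only be continuous the assertion is false, since by Kolmogorov's theorem [11] every continuous function on a cube is then factorable. The case of interest is the one used in [12] to obtain differentiable convex programs, in which they are continuously differentiable ($C^1$).

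Factorizations with *analytic* functions can be studied by repeated differentiation and elimination ([3, 6, 13]). A $C^1$ factorization can be differentiated only once. Vitushkin [16] and Henkin [5] treated linear superpositions whose $C^1$ inner functions are fixed in advance. The question of what happens when the inner functions are also unknown goes back to Kolmogorov, and its history is given in [17].

The main result of this paper is that the $C^1$ problem reduces to the analytic one. Whenever a formula represents an analytic function by means of $C^1$ functions of a single variable, these functions can be replaced, locally on a dense open set, by analytic ones. The formula itself is unchanged. Thus every local impossibility theorem for analytic factorizations, and every local lower bound on their length or depth, holds for $C^1$ factorizations. The result is proved for any system of analytic equations whose unknowns are functions of a single variable and their arguments, subject to a rank condition.

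Two applications are made. The first is the assertion of [12] in the $C^1$ case, which remains true when auxiliary variables defined by nonsingular equations are allowed. The second concerns convex envelopes. Closed forms are known for many product terms containing a power or an exponential [10]. For the term $x_2x_1e^{x_1}$ of [12, Example 2], on a subrectangle of the one used there, no explicit formula exists, whatever $C^1$ functions of a single variable are admitted. Both functions satisfy algebraic differential equations, so the classical argument that a factorable function must satisfy such an equation does not exclude them.

Section 2 gives the definitions and an outline. Section 3 contains the estimates, and Section 4 the construction of the analytic factors. The applications are in Section 5, and Section 6 summarizes the results and their limits.

## 2. Outline of the method

"Analytic" means real analytic, and a "ball" is a nonempty open Euclidean ball. As in [12], an *explicit factorization* of $f$ on an open subset of $\mathrm E^n$ is a sequence with $X^i=x_i$ for $i\le n$,

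$$X^i=\sum_{p<i}T^i_p[X^p]+\sum_{p<i}\sum_{q\le p}V^i_{q,p}[X^p]\,U^i_{p,q}[X^q]\qquad(i=n+1,\dots,N),\tag{1}$$

and $X^N=f$. Collect all the functions applied to $X^p$ into one vector function $T_p$, with the identity as first component. The equations then have the form

$$\Psi\big(x,\,T_1[X^1(x)],\dots,T_N[X^N(x)]\big)=0.\tag{A}$$

In general, $\Psi(x,v_1,\dots,v_N)$ may be any analytic vector function on an open set. A solution of (A) consists of scalar functions $X^p$ and vector functions $T_p$, the latter defined on open intervals. It is called $C^1$, or analytic, if all these functions are. It is called *regular* if at every $x$

$$\text{the $N$ vectors }\ \frac{\partial\Psi}{\partial v_p}\,T_p'[X^p(x)]\ \text{ are linearly independent.}\tag{R}$$

An *implicit factorization* of $f$ is a regular solution of a system (A) in which $\Psi$ is polynomial, each $T_p$ has the identity as first component, and $X^N=f$. The Jacobian of the equations of an explicit factorization is unit triangular. Hence an explicit $C^1$ factorization is also an implicit one.

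**Example 1.** For any $C^1$ function $T$,
$$e^{x_2}=\exp[x_2+T(x_1)]\cdot\exp[-T(x_1)].$$
Neither the given functions nor the level curves of the factors need be analytic. In general they have to be replaced.

The replacement is made in three steps.

*Step 1.* The directions in which a function of a single variable can be varied, without disturbing the equations to first order, form a family of subspaces. This family is shown to be $C^1$, although it is defined by means of derivatives that are only continuous.

*Step 2.* A $C^1$ selection from the family is used in place of the true derivative. Step 1 applies again to the enlarged list of functions. Repetition gives substitute derivatives of all orders.

*Step 3.* The substitute derivatives define commuting vector fields, whose integral manifolds are analytic solutions.

*Comments*

If one function occurs with two different arguments, its occurrences are treated as different unknowns.

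In an explicit factorization, continuous functions that are $C^1$ only on a dense open set, such as $|t|$, give nothing new locally. To see this, take the factors in order. On a ball, either $X^p$ is constant, and the functions applied to it may be replaced by constants, or $X^p$ maps some smaller ball into the set where those functions are $C^1$.

## 3. On gaining one derivative

Equations of the form (2) below, and the device of integrating over a parameter, come from the regularity theory of functional equations [8]. Here the inner functions have only one derivative, so the resulting integrals cannot be differentiated. A compactness argument is used instead.

Let $I$ be the disjoint union of open sets $I_1,\dots,I_q$ of real numbers, let $Q_c\subset I_c$ be compact intervals, and let $k$ be a continuous vector function on $I$. Put

$$\omega(r)=r+\max\{|k(t)-k(t')| : t,t'\in Q_c\text{ for some }c,\ |t-t'|\le r\}.$$

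This function is increasing and subadditive, and tends to zero with $r$. The letter $C$ denotes various constants.

**Lemma 1.** *Suppose that the following hold for every $t_0\in I$.*

(a) *For $(t,\sigma)$ near $(t_0,0)$,*
$$k(t)=H\big(t,\sigma,k[g_1(t,\sigma)],\dots,k[g_l(t,\sigma)]\big),\tag{2}$$
*where $H$ and the $g_j$ are $C^1$, the $g_j$ have values in $I$, and $\partial g_j/\partial\sigma\ne0$.*

(b) *For $t,t'$ near $t_0$, $\ |k(t)-k(t')|\le C\omega(|t-t'|)$.*

*Then $k$ is $C^1$ on $I$.*

**Proof.** The estimates below are uniform for $t$ near any given $t_0$, and hence on compact subsets of $I$.

Let $H_0(t,\sigma)$ and $H_j(t,\sigma)$ be the derivatives of $H$ with respect to $t$ and to the argument $k[g_j]$, evaluated along (2). They are continuous. By (b), as $h\to0$,

$$k(t+h)-k(t)=hH_0+\sum_jH_j\cdot\big\{k[g_j(t+h,\sigma)]-k[g_j(t,\sigma)]\big\}+o(\omega(|h|)).\tag{3}$$

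An averaging inequality will be used twice. Let $g=g_j$, $0<\theta\le1$ and $|t'-t|\le\theta\rho$. If $\varphi$ is continuous and $|\varphi|\le M$ on $g([t-\rho,t+\rho]\times[0,\rho])$, then

$$\Big|\frac1\rho\int_0^\rho\big\{\varphi[g(t',\sigma)]-\varphi[g(t,\sigma)]\big\}\,d\sigma\Big|\le M\{C\theta+e(\rho)\},\tag{4}$$

where $e(\rho)\to0$ as $\rho\to0$, independently of $\varphi$ and $\theta$. Indeed, multiply the two integrands by $g_\sigma(t',\sigma)/g_\sigma(t,0)$ and $g_\sigma(t,\sigma)/g_\sigma(t,0)$ respectively. These ratios tend uniformly to 1. Apart from the factor $1/g_\sigma(t,0)$, the integrals become integrals of $\varphi$ over two intervals whose endpoints differ by $O(\theta\rho)$.

First let $|h|\le\theta r$ and $0\le\sigma\le r$ in (3). Replacing $H_j(t,\sigma)$ by $H_j(t,0)$ causes an error $o(\omega(r))$. Average over $\sigma$, and use (4) with $\rho=r$, $\varphi=k-k[g_j(t,0)]$ and $M=C\omega(r)$. Covering the $Q_c$ by finitely many neighborhoods gives

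$$\limsup_{r\to0}\ \omega(\theta r)/\omega(r)\le C\theta,\tag{5}$$

with $C$ independent of $\theta$.

Now put $\Delta_r(t,z)=\{k(t+rz)-k(t)\}/\omega(r)$. On a compact subset of $I\times\mathrm E^1$ these functions are uniformly bounded for small $r$. By (b) and (5),

$$\limsup_{r\to0}\ \sup_{|z-z'|\le\theta}|\Delta_r(t,z)-\Delta_r(t,z')|\le C\theta.\tag{6}$$

Since $g_j(t+rz,\sigma)=g_j(t,\sigma)+r\{z\,\partial_tg_j+o(1)\}$, relations (3) and (6) give

$$\Delta_r(t,z)=\frac{rz}{\omega(r)}H_0+\sum_jH_j\cdot\Delta_r\big(g_j(t,\sigma),\,z\,\partial_tg_j(t,\sigma)\big)+o(1).\tag{7}$$

Fix a small $\rho$. Write (7) at $t$ and at $t'$, where $|t-t'|\le\rho^2$ and $0\le\sigma\le\rho$. In both equations replace $H_0$, $H_j$ and $\partial_tg_j$ by their values at $(t,0)$. By (6), the upper limit of the error as $r\to0$ tends to zero with $\rho$. Subtract, average over $\sigma$, and apply (4) with $\theta=\rho$ and $\varphi=\Delta_r(\cdot,z\,\partial_tg_j(t,0))$. The result is

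$$\lim_{\rho\to0}\ \limsup_{r\to0}\ \sup_{|t-t'|\le\rho^2}|\Delta_r(t,z)-\Delta_r(t',z)|=0.\tag{8}$$

By (6), (8) and the Arzelà–Ascoli theorem, there is a sequence $r\to0$ along which $\Delta_r$ converges, uniformly on compact sets, to a continuous function $\Delta$. It may be assumed that $r/\omega(r)\to\mu\in[0,1]$.

The identity $\Delta_r(t,z+z')=\Delta_r(t,z)+\Delta_r(t+rz,z')$ shows that $\Delta$ is additive in $z$. Hence $\Delta(t,z)=z\Delta(t,1)$. The definition of $\omega$ gives

$$1\le\mu+\max_c\max_{t\in Q_c}|\Delta(t,1)|.\tag{9}$$

Integrating $\Delta_r(t,1)$ over any interval $[t_1,t_2]\subset I$ and passing to the limit gives

$$\mu\{k(t_2)-k(t_1)\}=\int_{t_1}^{t_2}\Delta(t,1)\,dt.$$

If $\mu=0$, then $\Delta\equiv0$, contrary to (9). Therefore $\mu>0$ and $k'=\Delta(\cdot,1)/\mu$. ∎

A family of subspaces is called $C^1$ if its orthogonal projector is $C^1$.

**Lemma 2.** *Let $s_1,\dots,s_q$ be $C^1$ on a ball $B$, with gradients that are nonzero and pairwise nonparallel at every point. Let $J_c(x)$ be $C^1$ matrices and $a_c(t)$ continuous vectors. Suppose that the $q$ vectors $J_c(x)a_c[s_c(x)]$ are independent, with span $S(x)$, and that*

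$$G(x)=\sum_cJ_c(x)\,a_c[s_c(x)]\,\nabla s_c(x)^{\mathsf T}\tag{10}$$

*is $C^1$. Then there are a ball $B'\subset B$ and $C^1$ families of subspaces $K_c(t)$, $t\in s_c(B')$, with the following property. For every ball $B''\subset B'$ and every continuous $\xi$,*

$$J_c(x)\,\xi[s_c(x)]\in S(x)\ \text{ on }B''\quad\Longleftrightarrow\quad\xi(t)\in K_c(t)\ \text{ on }s_c(B'').\tag{11}$$

**Proof.** Let $\Pi(x)$ be the orthogonal projector onto $S(x)^\perp$. It is continuous. For a finite set of points $x^j\in B$ on a common level of $s_c$, stack the matrices $\Pi(x^j)J_c(x^j)$. Let $r_c$ be the largest rank so obtained. Shrinking $B$ cannot increase $r_c$, so it may be assumed that every ball in $B$ gives the same numbers $r_c$.

Call a set attaining $r_c$ *determining*, and let $I_c$ be the set of levels that carry one. For $t\in I_c$, let $K_c(t)$ be the kernel of the stacked matrix and $k_c(t)$ its projector. By maximality of the rank,

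$$K_c(t)=\{\xi : J_c(x)\xi\in S(x)\text{ for all }x\in B\text{ with }s_c(x)=t\}.$$

In particular $a_c(t)\in K_c(t)$.

A determining set remains determining when its points are moved slightly to a common level. Hence $I_c$ is open. If $A$ consists of $r_c$ independent rows of the stacked matrix, then locally

$$k_c=\mathrm{Id}-A^{\mathsf T}(AA^{\mathsf T})^{-1}A,\tag{12}$$

so $k_c$ is continuous. Every ball in $B$ contains a determining set. Thus, for any ball $W\subset B$, the levels carrying a determining set inside $W$ are dense in $s_c(W)$.

Choose a ball $B'$ with closure in $B$ such that $Q_c=s_c(\overline{B'})\subset I_c$ for all $c$. Property (11) follows from the density just noted and continuity. It remains to verify the hypotheses of Lemma 1 for the function $k$ equal to $k_c$ on $I_c$.

*Hypothesis* (a). Let $t_0\in I_c$, with determining set $\{x^j\}$. For $b\ne c$, the restriction of $s_b$ to a level of $s_c$ has nonzero differential and is therefore an open map. The points can thus be moved along their level so that $s_b(x^j)\in I_b$ for all $b\neq c$.

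Near such a point, $S(x)$ is spanned by the columns of $G(x)$ and of the matrices $J_b(x)k_b[s_b(x)]$, $b\ne c$. Indeed, these columns lie in $S(x)$. Their span contains $J_ba_b$ for $b\ne c$, and then also $J_ca_c$ by (10). Selecting $q$ independent columns expresses $\Pi(x)$ locally as a $C^1$ function of $x$ and of the $k_b[s_b(x)]$, $b\ne c$.

At $x^j$ choose a direction tangent to the level of $s_c$ but to no level of another $s_b$. The implicit function theorem gives a $C^1$ map $x^j(t,\sigma)$ with

$$x^j(t_0,0)=x^j,\qquad s_c[x^j(t,\sigma)]=t,\qquad\partial_\sigma s_b[x^j(t,\sigma)]\ne0\quad(b\ne c).$$

(If $q=1$, no dependence on $\sigma$ is needed.) Substitution in (12) gives an equation (2) whose inner functions are the $s_b[x^j(t,\sigma)]$, $b\neq c$.

*Hypothesis* (b). Let $I_c^*$ be the open set of points of $I_c$ near which (b) holds. It contains $s_c(B')$. Call the index $c$ *good* on an open set $W$ if $I_c^*\cap s_c(W)$ is dense in $s_c(W)$. The following statement holds.

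> (P) If every $b\ne c$ is good on a ball $W\subset B$, then every level of $s_c$ carrying a determining set inside $W$ belongs to $I_c^*$. In particular, $c$ is good on $W$.

To see this, move the determining points along their level so that $s_b(x^j)\in I_b^*$ for all $b\ne c$. Equation (2) with $\sigma=0$, and the subadditivity of $\omega$, then give (b) at that level.

Consider the increasing balls $B_\tau=(1-\tau)B'+\tau B$, $0\le\tau\le1$. All indices are good on $B_0$. Since goodness passes to unions, there is a largest $\tau$ for which they are all good on $B_\tau$.

Suppose $\tau<1$, and let $x$ be a boundary point of $B_\tau$. At most one of the gradients $\nabla s_b(x)$ is normal to the sphere. For every other $b$, the value $s_b(x)$ lies in the open interval $s_b(B_\tau)$, so $b$ is good on a small ball about $x$. By (P), all indices are good on that ball. Compactness of the sphere then allows $\tau$ to be increased, which is a contradiction.

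Hence all indices are good on $B$, and (P) with $W=B$ gives $I_c^*=I_c$. Lemma 1 now applies. ∎

## 4. Procedure for creating analytic factors

Let a regular $C^1$ solution of (A) be given. Any ball in its domain contains a smaller ball on which:

- each $X^p$ is constant or has a nowhere vanishing gradient;
- any two nonconstant $X^p$ have gradients that are everywhere parallel or nowhere parallel.

The values $T_p[X^p]$ belonging to constant factors are absorbed into $\Psi$. The other factors are divided into groups $c=1,\dots,q$ with parallel gradients, and a member $s_c$ is chosen from each group. After further shrinking, each $X^p$ in group $c$ is a $C^1$ function of $s_c$ with nonzero derivative. Fix a ball $B$ whose closure lies in the ball so obtained.

Let $y_c^0$ be the vector of all $X^p$ and $T_p[X^p]$ in group $c$, regarded as a function of $s_c$. Then $\Psi$ is a function of $x$ and the $y_c^0$. By (R),

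$$\text{the $q$ vectors }\ (\partial\Psi/\partial y_c^0)\,(y_c^0)'\ \text{ are independent.}\tag{13}$$

A *list* $w=(w_1,\dots,w_q)$ consists of $C^1$ vector functions $w_c(s_c)$, where $w_c$ includes the entries of $y^0_c$. A *relation* of $w$ on a ball is a function $P(x,w)$ that is analytic near the graph of $x\mapsto(w_c[s_c(x)])_c$ over that ball and vanishes on the graph. Derivatives of relations are evaluated on the graph.

Order the scalar entries of a list. By shrinking the ball for each entry in turn, it can be arranged that every entry is of one of two kinds. A *dependent* entry is, on the whole ball, an analytic function of $x$ and the preceding free entries. A *free* entry is not such a function on any smaller ball. The list is then called *sorted*. It remains sorted on smaller balls.

**Lemma 3.** *For a sorted list, a relation involving only $x$ and free entries vanishes identically near the graph.*

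**Proof.** Use induction on the number of free entries involved, the case of none being trivial. Write the relation as $P(x,u,z)$, where $z$ is the last of them.

Suppose some $\partial_z^jP$ does not vanish everywhere on the graph, and take the least such $j$. The implicit function theorem, applied to $\partial_z^{j-1}P=0$, expresses $z$ analytically in terms of $(x,u)$ on some ball. This is impossible because $z$ is free.

Thus all these derivatives vanish on the graph. Near any given point it follows that $P(x,u(x),\zeta)=0$ for all $\zeta$ in a fixed interval. The induction hypothesis, applied for each $\zeta$, finishes the proof. ∎

Let $\mathbf P$ be the vector of relations "dependent entry minus its expression". By Lemma 3, every relation vanishes near the graph on the manifold $\mathbf P=0$. Its gradient at each point of the graph is therefore a combination of the gradients of the components of $\mathbf P$.

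A continuous function $\xi(s_c)$ is called *admissible* for $w$ and $c$ if, for every $x$, there are numbers $\lambda_b$ such that

$$\frac{\partial P}{\partial w_c}\,\xi=\sum_b\lambda_b\frac{\partial P}{\partial w_b}\,w_b'\quad\text{at }x,\quad\text{for every relation $P$ near }x.\tag{14}$$

The true derivative $w_c'$ is admissible. If entries are deleted from the list, the corresponding part of an admissible function remains admissible.

For a sorted list it suffices to test (14) on $\mathbf P$. Put $J_c=\partial\mathbf P/\partial w_c$ and $a_c=w_c'$. The $J_c$ are $C^1$ functions of $x$. The vectors $J_ca_c$ are independent by (13), since the components of $\Psi$ are relations. Differentiating $\mathbf P=0$ shows that the matrix (10) equals $-\partial\mathbf P/\partial x$, which is $C^1$.

Lemma 2 therefore applies. On some smaller ball, and on every ball inside it, the admissible functions are exactly the continuous selections from a $C^1$ family of subspaces $K_c^w$. The list is then called *prepared* on that ball.

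**Lemma 4.** *For every $\epsilon>0$ there are a point $x^0\in B$ and $C^1$ functions $y_c^1,y_c^2,\dots$, each defined near $s_c(x^0)$, such that $|y_c^1-(y_c^0)'|<\epsilon$ at $s_c(x^0)$ and the following hold for every $k$ on a ball $B_k$ containing $x^0$.*

(i) *The list $(y^0,\dots,y^k)$ is sorted. Its entries are ordered first by superscript, and then in a fixed order of the components.*

(ii) *The function $(y_c^1,\dots,y_c^{k+1})$ is admissible for this list and each $c$.*

**Proof.** The difficulty is that enlarging a list can introduce relations which exclude an earlier selection. This is prevented by a minimal choice.

Let $u$ be part of a list $w$. Consider all prepared lists $w^*$ containing $w$, on all smaller balls, for which the projections of the $K_c^{w^*}$ onto the entries of $u$ have constant dimension. Such lists exist, since the rank of a continuous matrix is constant on some ball. Choose one for which the sum of these dimensions is least, and call it *minimal for $u$*.

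The projections are $C^1$ families. Further enlargement of the list can only make them smaller. By minimality, it leaves them unchanged on any ball where their dimensions are constant.

Start with a list $w^0$ minimal for $y^0$, and denote the projections by $K_c^0$. They contain $(y_c^0)'$. Choose a $C^1$ selection $y_c^1$ that agrees with $(y_c^0)'$ at the level of a chosen point. Shrink the ball about that point so that the two differ by less than $\epsilon$.

Suppose that $w^k$ is minimal for $(y^0,\dots,y^k)$, with projections $K_c^k$, and that $(y_c^1,\dots,y_c^{k+1})$ is a $C^1$ selection from $K_c^k$. Choose a list $w^{k+1}$ containing $w^k$ and $y^{k+1}$ and minimal for $(y^0,\dots,y^{k+1})$. After shrinking the ball, $K_c^{k+1}$ projects onto $K_c^k$. A surjective linear map between $C^1$ families has a $C^1$ right inverse. The selection therefore extends to a $C^1$ selection $(y_c^1,\dots,y_c^{k+2})$ from $K_c^{k+1}$.

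A selection from $K_c^k$ lifts in the same way to $K_c^{w^k}$, which gives (ii). At each stage shrink the ball so that (i) holds and so that its closure lies in the preceding ball. Any point common to all the balls serves as $x^0$. ∎

Take $\epsilon$ small enough that the vectors $\beta_c=(\partial\Psi/\partial y_c^0)\,y_c^1$ are independent near $x^0$. Let $\mathcal A_k$ be the ring of germs at $x^0$ of functions $g(x,y^0,\dots,y^k)$ with $g$ analytic, and let $\mathcal A=\bigcup_k\mathcal A_k$. Its members are $C^1$ functions of $x$.

**Lemma 5.** *There are $\eta_{ci}\in\mathcal A_1$ for which*

$$\delta_i\,g=\frac{\partial g}{\partial x_i}+\sum_c\eta_{ci}\sum_j\frac{\partial g}{\partial y_c^j}\,y_c^{j+1}\qquad(i=1,\dots,n)\tag{15}$$

*defines commuting derivations of $\mathcal A$. The vector $\eta_c(x^0)$ differs from $\nabla s_c(x^0)$ by $O(\epsilon)$.*

**Proof.** Let $P$ be a relation of $w=(y^0,\dots,y^k)$, and put $\xi_c=(y_c^1,\dots,y_c^{k+1})$. By admissibility, the $q$ vectors $\{\partial(\Psi,P)/\partial w_c\}\xi_c$ lie in the span of the $q$ vectors $\{\partial(\Psi,P)/\partial w_b\}w_b'$. They are independent because the $\beta_c$ are, so the two spans coincide.

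Differentiating the relations shows that this span contains $\partial(\Psi,P)/\partial x_i$. Hence there are unique coefficients $\eta_{ci}$ for which (15) vanishes on both $\Psi$ and $P$. They are determined by

$$\partial\Psi/\partial x_i+\sum_c\eta_{ci}\beta_c=0.$$

They are therefore independent of $P$ and $k$ and belong to $\mathcal A_1$. Thus (15) is well defined on $\mathcal A$. With $(y_c^0)'$ in place of $y_c^1$, the same equation has the solution $\partial s_c/\partial x_i$. This gives the last assertion.

The commutator $[\delta_i,\delta_l]$ obeys the chain rule for analytic functions and annihilates $x$. It sends $y_c^j$ to $\lambda_cy_c^{j+1}$, where $\lambda_c=\delta_i\eta_{cl}-\delta_l\eta_{ci}$. Applying it to $\Psi=0$ gives $\sum_c\lambda_c\beta_c=0$. All $\lambda_c$ therefore vanish. ∎

The final step is a simple case of the classical passage from formal to analytic solutions (see [15]). Only Frobenius' theorem is needed.

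**Theorem 1.** *Let $\Psi$ be analytic, and let* (A) *have a regular $C^1$ solution on an open set. Then every ball in that set contains a point $x^0$ near which* (A) *has a regular analytic solution, with the same values of $X^p$ and $T_p[X^p]$ at $x^0$. Components of the $T_p$ that are already analytic are left unchanged.*

**Proof.** Use the preceding construction, with $\epsilon$ so small that every $\eta_c(x^0)\ne0$. Choose constants $\alpha_i$ with $\sum_i\alpha_i\eta_{ci}(x^0)\ne0$ for all $c$, and put $\delta=\sum_i\alpha_i\delta_i$. Denote the scalar entries of $y^j$ by $y^j_\nu$.

Suppose $y_\nu^j$ is dependent and $j\ge1$. Apply $\delta$ to its expression in terms of the preceding entries, and divide by the nonzero coefficient of $y_\nu^{j+1}$. This shows that $y_\nu^{j+1}$ is an affine function of the $y_\mu^{j+1}$, $\mu<\nu$, with coefficients in $\mathcal A_j$. In particular it is dependent.

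The set of dependent $\nu$ thus increases with $j\geq1$, and is constant from some $j=k\ge1$ on. By induction on $\nu$, every entry of $y^{k+1}$ is an affine function of the free entries of $y^{k+1}$, with coefficients in $\mathcal A_k$.

Let $\mathcal B$ be the ring generated over $\mathcal A_k$ by the free entries with superscript greater than $k$. By Lemma 3 it is a polynomial ring in these entries. The preceding paragraph gives $\delta_i\mathcal A_k\subset\mathcal B$. Moreover, $\delta_i$ sends each of the polynomial variables to a multiple of another, with coefficient in $\mathcal A_1$. Hence the $\delta_i$ preserve both $\mathcal B$ and the ideal generated by these variables. They induce commuting derivations $\bar\delta_i$ on the quotient, which is $\mathcal A_k$.

Let $u$ be the vector of free entries with superscript at most $k$. By Lemma 3, $\mathcal A_k$ is the ring of analytic germs in the independent variables $(x,u)$ at the point $(x^0,u(x^0))$. By (15), the $\bar\delta_i$ are the commuting analytic vector fields

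$$\frac{\partial}{\partial x_i}+\sum_\mu(\bar\delta_iu_\mu)\frac{\partial}{\partial u_\mu}.$$

Frobenius' theorem gives an analytic integral manifold $u=\tilde u(x)$ through that point. Substituting $\tilde u$ for $u$ sends each $g\in\mathcal A_k$ to an analytic germ $\tilde g$. This substitution preserves values at $x^0$ and all relations, and it carries $\bar\delta_i$ to $\partial/\partial x_i$. In particular,

$$\Psi(x,\tilde y^0)=0,\qquad\partial\tilde y_c^0/\partial x_i=\tilde\eta_{ci}\,\tilde y_c^1.$$

All entries of $\tilde y_c^0$ therefore have parallel gradients. At $x^0$ these gradients are within $O(\epsilon)$ of the original ones. The constants involved depend only on the given solution on $\overline B$.

For small $\epsilon$, each $\tilde X^p$ in group $c$ consequently has nonzero gradient. The entries that replace $T_p[X^p]$ are then an analytic function $\tilde T_p$ of $\tilde X^p$. At $X^p(x^0)$ its derivative is within $O(\epsilon)$ of $T_p'$. If a component of $T_p$ is analytic, its graph is a relation of $y^0$, so that component is unchanged.

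For a constant factor, keep $X^p$ and the analytic components of $T_p$, and replace the other components by their tangent lines. Condition (R) now holds at $x^0$ when $\epsilon$ is small, and hence near $x^0$. ∎

**Corollary.** *Let $f$ be analytic and have an explicit (implicit) $C^1$ factorization on an open set. Near every point of a dense open subset, $f$ has an explicit (implicit) analytic factorization given by the same formula. Only the nonanalytic functions of a single variable are replaced.*

**Proof.** Append the analytic equation $X^N-f(x)=0$ to the system and apply Theorem 1. ∎

## 5. Two functions with no continuously differentiable factorization

In this section $L$ is the quotient field of the ring of analytic functions on an open rectangle in $\mathrm E^2$.

*The gamma distribution function*

Denote the coordinates by $(\alpha,z)$, and let $M\subset L$ be the field of functions independent of $z$.

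Ostrowski's theorem on integrals [14] is used in the following form. Let $F$ be a field with $M\subset F\subset L$ and $\partial_zF\subset F$. If elements of $L$ whose $z$-derivatives lie in $F$ are algebraically dependent over $F$, then a nontrivial linear combination of them, with coefficients in $M$, lies in $F$.

**Lemma 6.** *Let $f$ have an implicit analytic factorization on the rectangle. Let $F\subset L$ be a field, closed under both partial derivatives, that contains $M$, $z$ and $\partial_zf$. Then $\sum_jc_j\,\partial_\alpha^jf\in F$ for some finite sequence of $c_j\in M$, not all zero.*

**Proof.** Let $\Omega$ be the $L$-vector space of Kähler differentials of $L$ over $F$. Elements of $L$ are algebraically independent over $F$ exactly when their differentials are linearly independent. As in [2], each partial derivative $\partial$ acts on $\Omega$ by

$$\partial(g\,dh)=(\partial g)\,dh+g\,d(\partial h).$$

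Put

$$e_p^j=d\big(T_p^{(j)}[X^p]\big)-T_p^{(j+1)}[X^p]\,dX^p.$$

Direct computation gives $\partial e_p^j=(\partial X^p)\,e_p^{j+1}$. Hence the span $\Omega_0$ of all components of the $e_p^j$ is closed under both derivatives.

If $\partial_zX^p=0$, all the functions involved lie in $M$, and $e_p^j=0$. Otherwise $e_p^{j+1}=\partial_ze_p^j/\partial_zX^p$. Thus $\Omega_0$ is a finitely generated module over the ring $L[\partial_z]$ of differential operators. This ring is left Euclidean, so every submodule of $\Omega_0$ is finitely generated.

Applying $d$ to the polynomial equations (A) gives

$$\sum_p\frac{\partial\Psi}{\partial v_p}\big(e_p^0+T_p'[X^p]\,dX^p\big)=0.$$

By (R), each $dX^p$ lies in $\Omega_0$. In particular $df$ does, and so do all the $d(\partial_\alpha^jf)$.

These differentials are annihilated by $\partial_z$, because $\partial_\alpha^j\partial_zf\in F$. Their $L$-span is therefore a submodule. Since it is finitely generated, it has finite dimension over $L$. The $\partial_\alpha^jf$ are thus algebraically dependent over $F$, and Ostrowski's theorem applies. ∎

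The calculation at the end of the next proof is essentially the known proof of the differential transcendence of the incomplete gamma function ([1, 9]).

**Theorem 2.** *For fixed $a>0$, the function*

$$\int_0^a\frac{(x_1x_2)^{x_2}}{\Gamma(x_2)}\,t^{x_2-1}e^{-x_1x_2t}\,dt\tag{16}$$

*has no explicit or implicit $C^1$ factorization on any nonempty open subset of the positive quadrant.*

**Proof.** The function equals $\gamma(x_2,ax_1x_2)/\Gamma(x_2)$, where $\gamma(\alpha,z)=\int_0^zt^{\alpha-1}e^{-t}dt$. Given a factorization of (16), add the equations $x_2=\alpha$ and $a\alpha x_1=z$, and multiply the last factor by $\Gamma(x_2)$. This gives an implicit $C^1$ factorization of $\gamma$. By the Corollary, $\gamma$ then has an analytic one on some rectangle.

Put $\ell=\ln z$, $\theta=z^\alpha e^{-z}$ and $F=M(z,\ell,\theta)$. The generators $z,\ell,\theta$ are algebraically independent over $M$, as is seen by fixing $\alpha$ and comparing growth as $z\to\infty$. Lemma 6 gives $R\in F$ with

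$$\partial_zR=\Big(\sum_jc_j\ell^j\Big)\theta/z\ne0.$$

Expand $R$ as a formal Laurent series in $\theta$. The coefficient $R_1\in M(z,\ell)$ of $\theta$ satisfies

$$\partial_zR_1+(\alpha/z-1)R_1=\sum_jc_j\ell^j/z,$$

so $R_1\neq0$. Expand $R_1$ in descending powers of $\ell$. Its leading coefficient is a nonzero $r\in M(z)$ with

$$r'+(\alpha/z-1)r=c/z\tag{17}$$

for some $c\in M$.

A pole of $r$ away from $z=0$ would give a pole of higher order on the left of (17). A pole of order $\nu\ge1$ at $z=0$ would give one of order $\nu+1$, since $\alpha-\nu\ne0$ in $M$. Thus $r$ is a nonzero polynomial. But then the left side of (17) does not vanish at infinity, while the right side does. This is a contradiction. ∎

Theorem 2 also restricts the use of auxiliary optimization problems. Consider a factorable program with parameters $x$, built from $C^2$ functions of a single variable. Take a continuous branch of local minimizers at which the active gradients are independent, strict complementarity holds, and the second-order sufficient condition holds. The Kuhn–Tucker equations then have a nonsingular Jacobian [4], and they involve only $C^1$ functions of a single variable. The objective value and the coordinates of the minimizer thus have implicit $C^1$ factorizations. None of them can equal (16) on an open set.

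*The convex envelope of a product term*

Let $\phi$ be the convex envelope of $x_2V(x_1)$ on $[-1,3]\times[1,2]$, where $V(t)=te^t$ is convex on $[-1,3]$. For $0<d<\ln2$ put

$$P=\frac{2d}{2-e^d},\qquad Q=P-d=\frac{de^d}{2-e^d}.$$

Both increase from $0$ to $\infty$, with positive derivatives, and $V'(P-1)=2V'(Q-1)$.

When $P<4$, there is therefore an affine function that is tangent to $V$ at $(P-1,1)$ along the lower edge, and to $2V$ at $(Q-1,2)$ along the upper edge. It underestimates $x_2V(x_1)$ on both edges, and hence on the rectangle, because that function is linear in $x_2$. It consequently equals $\phi$ on the segment joining the two points. This segment is given by

$$x_1+1=P-(x_2-1)d.\tag{18}$$

The segments cover $W=(-1,2)\times(1,2)$. Equation (18) defines $d$ as an analytic function on $W$ with $\partial_1d\ne0$. Thus $\phi$ is analytic on $W$, and $\partial_1\phi=V'(P-1)$. This derivative is constant on each segment, and $\partial_1^2\phi>0$, so

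$$d=\partial_1\partial_2\phi\,/\,\partial_1^2\phi.\tag{19}$$

With $u=x_1+1$ and $\lambda=x_2-1$,

$$P=u+\lambda d,\qquad Q=u+(\lambda-1)d,\qquad e^d=2Q/P.\tag{20}$$

The following theorem of Ax [2] is needed. Let a field of characteristic zero have a derivation $D$ with field of constants $C$. Suppose $Dw_j=w_j\,Dd_j$ with $w_j\ne0$ for $j=1,\dots,m$, and that the $d_j$ are linearly independent over the rationals modulo $C$. Then $C(d_1,w_1,\dots,d_m,w_m)$ has transcendence degree at least $m+1$ over $C$. Related questions for the equations of Kepler and Lambert in one variable are treated in [7].

**Theorem 3.** *The convex envelope $\phi$ has no explicit $C^1$ factorization on any nonempty open subset of $W$.*

**Proof.** Otherwise, by the Corollary, it has an analytic one on some rectangle. Let $F_0$ be the field of rational functions of $x$. Obtain $F_p$ from $F_{p-1}$ by adjoining the components of all the $T_p^{(j)}[X^p]$, $j\geq0$. By (1), $X^p\in F_{p-1}$, so each $F_p$ is closed under partial differentiation. By (19), $d\in F_N$.

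The function $d$ is not algebraic over $F_0$. If it were, $e^d$ would be too by (20), contrary to Ax's theorem with $m=1$ and $D=\partial_1$.

Let $p\geq1$ be the first index for which $d$ is algebraic over $F_p$. Then $X^p$ is not constant, and

$$D=(\partial_2X^p)\,\partial_1-(\partial_1X^p)\,\partial_2$$

is a nonzero derivation. It preserves $F_{p-1}$ and annihilates the elements adjoined to form $F_p$. Extend $D$ to an algebraic closure $\bar L$ of $L$. Let $K\subset\bar L$ be the algebraic closure of $F_{p-1}$, over which $d$ is transcendental.

By (20),

$$Dd=DQ/Q-DP/P.\tag{21}$$

This equation is linear in $Dd$, with coefficient $1-(\lambda-1)/Q+\lambda/P$. The coefficient is a nonzero element of $K(d)$, since it tends to 1 at $d=\infty$. Hence $Dd=R(d)$ for a rational function $R$ over $K$.

It is shown next that $R$ is constant. The element $d$ is algebraic over a field generated by constants of $D$ and by a finitely generated field $E\subset K$ containing $x_1$ and $x_2$. Choose $m$ greater than the transcendence degree of $E$ over the rationals.

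The tensor product over $K$ of $m$ copies of $\bar L$ is an integral domain, because $K$ is algebraically closed. The derivation $D$ extends to it by the product rule, and then to its quotient field. Let $C$ be the field of constants there.

The copies $d_1,\dots,d_m$ of $d$ are algebraically independent over $K$. They and the corresponding copies of $e^d$ are all algebraic over $C(E)$. By Ax's theorem, $\sum_jn_jd_j\in C$ for some rationals $n_j$, not all zero. Applying $D$ gives $\sum_jn_jR(d_j)=0$. Algebraic independence now forces $R$ to be a constant $\rho\in K$.

Thus $DP$ and $DQ$ are polynomials in $d$ of degree at most one, and $P$ and $Q$ are coprime polynomials of degree one. Equation (21) forces $DP=\kappa P$ and $DQ=\kappa'Q$, with $\kappa,\kappa'\in K$ and $\kappa'-\kappa=\rho$. Since $d=P-Q$,

$$\rho=\kappa P-\kappa'Q=-\rho u+\{\kappa\lambda-\kappa'(\lambda-1)\}\,d.$$

The constant term gives $\rho(1+u)=0$, so $\rho=0$ and $\kappa'=\kappa$. The coefficient of $d$ then gives $\kappa=0$. Hence $0=DP=Du+d\,D\lambda$, and $Du=D\lambda=0$. This says that $D=0$, a contradiction. ∎

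The underestimating functions of [12] are built from convex and concave envelopes of functions of a single variable, together with the operations max, min and mid. The envelopes of a $C^1$ function on an interval are $C^1$. On a dense open set, each of the three operations locally selects one of its arguments. By the Comments in Section 2, the underestimating functions therefore have explicit $C^1$ factorizations locally on a dense open set. Theorem 3 shows that no $C^1$ factorization of $x_2x_1e^{x_1}$ makes them agree with $\phi$ on an open part of $W$.

## 6. Summary

It has been shown that a regular $C^1$ solution of an analytic system (A) can be replaced, locally on a dense open set, by an analytic solution. For analytic functions, local factorability by a given formula is therefore the same question for $C^1$ as for analytic functions of a single variable. This made it possible to prove the assertion of [12] about the gamma distribution function for $C^1$ factorizations, both explicit and implicit. It also gave an elementary product term whose convex envelope has no explicit $C^1$ factorization.

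The conclusions are local and concern exact representation. They place no limit on approximation. Continuity of the first derivatives and the rank condition (R) are both used in the proof, and by Kolmogorov's theorem the hypothesis $C^1$ cannot be weakened to continuity. Formulas containing unknown functions of two or more variables have not been treated.

## References

[1] C.E. Arreche, "A Galois-theoretic proof of the differential transcendence of the incomplete Gamma function", arXiv:1304.1917 (2013).

[2] J. Ax, "On Schanuel's conjectures", *Annals of Mathematics* 93 (1971) 252–268.

[3] V.K. Beloshapka, "Analytic complexity of functions of two variables", *Russian Journal of Mathematical Physics* 14 (2007) 243–249.

[4] A.V. Fiacco and G.P. McCormick, *Nonlinear programming: sequential unconstrained minimization techniques* (Wiley, New York, 1968).

[5] G.M. Henkin, "Linear superpositions of continuously differentiable functions", *Doklady Akademii Nauk SSSR* 157 (1964) 288–290.

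[6] D. Hilbert, "Mathematical problems", *Bulletin of the American Mathematical Society* 8 (1902) 437–479.

[7] R. Jaoui and J. Kirby, "Integration in finite terms and exponentially algebraic functions", arXiv:2510.26248 (2025).

[8] A. Járai, *Regularity properties of functional equations in several variables* (Springer, New York, 2005).

[9] J. Johnson, G.M. Reinhart and L.A. Rubel, "Some counterexamples to separation of variables", *Journal of Differential Equations* 121 (1995) 42–66.

[10] A. Khajavirad and N.V. Sahinidis, "Convex envelopes of products of convex and component-wise concave functions", *Journal of Global Optimization* 52 (2012) 391–409.

[11] A.N. Kolmogorov, "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition", *Doklady Akademii Nauk SSSR* 114 (1957) 953–956.

[12] G.P. McCormick, "Computability of global solutions to factorable nonconvex programs: Part I – Convex underestimating problems", *Mathematical Programming* 10 (1976) 147–175.

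[13] A. Ostrowski, "Über Dirichletsche Reihen und algebraische Differentialgleichungen", *Mathematische Zeitschrift* 8 (1920) 241–298.

[14] A. Ostrowski, "Sur les relations algébriques entre les intégrales indéfinies", *Acta Mathematica* 78 (1946) 315–318.

[15] J.F. Ritt, *Differential algebra* (American Mathematical Society, New York, 1950).

[16] A.G. Vitushkin, "A proof of the existence of analytic functions of several variables not representable by linear superpositions of continuously differentiable functions of fewer variables", *Doklady Akademii Nauk SSSR* 156 (1964) 1258–1261.

[17] A.G. Vitushkin, "On Hilbert's thirteenth problem and related questions", *Russian Mathematical Surveys* 59 (2004) 11–25.
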